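# On the Fill-in Forced by a Large Weight in Equality-Constrained Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large weight $\mu$ in the method of weighting calls for column interchanges, and these cause fill-in. We determine how much of it is unavoidable. An ordering counts as stable if no diagonal entry of the triangular factor is too small relative to its row. Consider normalized band problems of fixed width with $n$ unknowns, whose constraint matrix has condition at most $\kappa$ and which are otherwise well conditioned. For $\mu\ge(n\kappa)^8$, the sparsest stable factor has $\Theta(n\min\{n,\kappa\log\mu\})$ nonzeros in the worst case. On a binary tree, with well-conditioned data and $\mu$ a large enough power of $n$, every stable ordering may give $n^2/8$ nonzeros although an unstable one gives at most $5n$. Our upper bound applies on every tree and rests on an exponential decay estimate for volume sampling. It comes with a backward error bound that is independent of $\mu$ as long as $\mu^2$ times the unit roundoff is at most one.

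## 1. Introduction

We are concerned with sparse instances of the problem

$$\min_{Bx=d}\|Ax-b\| \tag{1.1}$$

where $A\in R^{m\times n}$, $B\in R^{p\times n}$ and $1\le p\le n\le m$. Unmarked norms are 2-norms. We assume throughout that

$$\|A\|\le1,\qquad \|B\|\le 1,\qquad \sigma_p(B)\ge\frac1\kappa,\qquad \sigma_n\begin{pmatrix}A\\B\end{pmatrix}\ge\sigma \tag{1.2}$$

with $0<\sigma\le 1$. The method of weighting selects $\mu\ge2$ and approximates the solution of (1.1) by the solution $x(\mu)$ of

$$\min\left\|Mx-\begin{pmatrix}\mu d\\ b\end{pmatrix}\right\|,\qquad M=\begin{pmatrix}\mu B\\A\end{pmatrix}. \tag{1.3}$$

One orders the columns of $M$, computes its triangular QR factor $R$, and back-substitutes. We take the diagonal of $R$ positive and index its rows and columns by the unknowns.

Van Loan [15, §3] shows by example that for large $\mu$ the accuracy depends on the ordering. In a sparse problem the ordering is also needed to control fill-in, and he therefore develops an iteration that works with a moderate weight. We ask how serious this conflict is. If we may take the best of all $n!$ orderings, how many nonzeros must a stable $R$ have?

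To measure stability we use the *pivot ratio*

$$\tau(R)=\max_j\frac{\|e_j^TR\|}{r_{jj}} .$$

A moderate pivot ratio is a minimal requirement. If $x(\mu)$ is the vector of ones, then relative changes of size $u$ in a single row of $R$ can move a component of the solution by at least $u(\tau(R)-1)$. Column pivoting ensures $\tau(R)\le\sqrt n$. An arbitrary ordering ensures only

$$\tau(R)\le\sqrt2\,\mu/\sigma , \tag{1.4}$$

since $\|M\|\le\sqrt2\mu$ and $r_{jj}\ge\sigma$. Growth proportional to $\mu$ does occur: $A=I_2$ and $B=(1/\mu\ \ \ 1)$ give $r_{12}/r_{11}=\mu/2$.

To describe sparsity, we say that the problem *lives on a graph with width $w$* if the unknowns and the rows of $A$ and $B$ can be attached to its nodes so that

* each node has at most $w$ unknowns and at most $w$ rows of $B$, and
* each row involves only unknowns at its own node and at neighboring nodes.

The distance between two unknowns is the distance between their nodes. Band problems are those that live on a path. On any tree, elimination from the deepest nodes upward gives a factor that links only unknowns at distance at most 2.

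We show that stability can force this distance up to order $\log\mu$. On a tree, a distance of order $w\kappa\log(n\mu)$ always suffices to obtain $\tau(R)\le 12n\kappa/\sigma^2$. There are two main consequences.

*Band problems.* Let $4\le w\le n$, $\kappa\ge8$, $\sigma=\frac12$ and $\mu\ge(n\kappa)^8$. Require $\tau(R)\le\tau$, where the threshold $\tau$ is anywhere between $48n\kappa$ and $\sqrt\mu$. Up to absolute constants, the worst-case number of nonzeros then lies between

$$n\min\{n,\ w\kappa\log\mu\}\qquad\text{and}\qquad n\min\{n,\ w^2\kappa\log\mu\}.$$

*Binary trees.* There are problems with $w=2$, $\kappa=8$ and $\sigma=\frac12$ for which one ordering gives at most $5n$ nonzeros, while every ordering with $\tau(R)\le\mu/(9n^6)$ gives at least $n^2/8$.

The lower bounds concern the explicit factor $R$ under column permutations. They do not restrict methods that iterate or that combine columns.

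Earlier work supplies sufficient conditions for stability. Powell and Reid [11] and Cox and Higham [6] prove row-wise error bounds under column pivoting, with row pivoting or sorting. Barlow and Handy [3] show that the column ordering can be chosen from $B$ alone. Stewart [14] analyzes weighting through the QR decomposition of $M$, and the iteration of [15] is studied further in [2,4]. For the related null-space and direct elimination methods, Scott and Tůma [13] measure experimentally how fill-in varies with a pivoting threshold. We know of no earlier bounds on the fill-in of the best stable ordering.

The lower bounds are proved in §2. In §3 we show that a random basis of $B$ expresses the other columns with exponentially decaying coefficients. This leads in §4 to an ordering and to the upper bounds. Rounding errors are treated in §5.

## 2. Fill-in That No Stable Ordering Avoids

Let $\kappa\ge8$, and let $S\in R^{p\times p}$ be entrywise nonnegative with $\|S\|\le1-4/\kappa$. Put

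$$T=\tfrac14(I-S),\qquad G=T^{-1}=4\sum_{t\ge0}S^t ,$$

so that $\|T\|\le\frac12$ and $\|G\|\le\kappa$. All our examples are built from

$$B=\begin{pmatrix}T&\mu^{-1}I\end{pmatrix},\qquad A=\frac1{\sqrt3}\begin{pmatrix}I&I\\I&0\\0&I\end{pmatrix}. \tag{2.1}$$

The singular values of $A$ are $1$ and $1/\sqrt3$, so (1.2) holds with $\sigma=\frac12$. We call the first $p$ unknowns $x_1,\dots,x_p$ *states* and the last $p$ unknowns $y_1,\dots,y_p$ *controls*.

We need the familiar path product inequality

$$G_{ki}G_{ij}\le G_{kj}G_{ii}. \tag{2.2}$$

To verify it, expand the powers of $S$ as sums over walks. Let $\phi$ be the total weight of the walks from $k$ that end at their first visit to $i$. Then $G_{ki}=\phi G_{ii}$ and $G_{kj}\ge\phi G_{ij}$.

**Lemma 2.1**

Suppose that an ordering of (2.1) has $\tau(R)\le\tau$. Let $i\ne j$, and assume either

(a) every entry of $G$ is at least $\gamma$, where $\gamma\ge34\kappa^2\tau/\mu$, or

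(b) $G_{ij},G_{ji}\ge\gamma>0$, where $\gamma^2\ge73\kappa^3\tau^2/\mu$.

Then the entry of $R$ linking $y_i$ and $y_j$, divided by the diagonal entry in its row, has modulus at least $\gamma/(3\mu)\ge\mu^{-2}$.

**Proof**

Put $a=\kappa\tau/\mu$. Since $\gamma\le\kappa$ and $\tau\ge1$, either hypothesis gives $\gamma\ge34\kappa a$. Hence $a\le1/34$ and $\gamma\ge3/\mu$.

We may assume that $y_j$ precedes $y_i$. Let $c$ be the column of $y_j$, and define

$$H=3M^TM=\begin{pmatrix}2I&I\\I&2I\end{pmatrix}+3\mu^2B^TB,\qquad z=\begin{pmatrix}z_x\\z_y\end{pmatrix}=r_{cc}R^{-1}e_c,\qquad Hz=\begin{pmatrix}f\\h\end{pmatrix}.$$

The vector $z$ equals 1 at $y_j$ and vanishes at all later unknowns. With $\beta=3r_{cc}^2$ we have $Hz=\beta R^Te_c/r_{cc}$. Thus $Hz$ vanishes at all earlier unknowns, $h_j=\beta$, and $\|f\|\le\tau\beta$. The quotient to be estimated is $h_i/\beta$. Also $\beta=z^THz\ge\|z\|^2\ge1$, so $\|z\|\le\beta$.

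Setting $\lambda=3\mu^2Bz$ we obtain

$$2z_x+z_y+T^T\lambda=f, \tag{2.3}$$

$$z_x+2z_y+\lambda/\mu=h, \tag{2.4}$$

$$\mu z_x=-Gz_y+G\lambda/(3\mu). \tag{2.5}$$

By (2.3), $\|\lambda\|/\mu\le4a\beta$. By (2.5), $\|z_x\|\le2\kappa\beta/\mu\le2a\beta$. Component $j$ of (2.4) now gives $\beta\le2+6a\beta$, and therefore

$$\beta\le3,\qquad\|z_x\|\le6a,\qquad\|\lambda\|/\mu\le12a .$$

Since $h$ vanishes at the earlier controls and $z_y$ at the later ones, (2.4) gives $\|z_y-e_j\|\le9a$. Substituting this in (2.5) and (2.3),

$$\|\mu z_x+Ge_j\|\le13\kappa a,\qquad\|\lambda+G^Te_j-G^Tf\|\le21\kappa a. \tag{2.6}$$

Let $L$ index the states that follow $y_j$. Then $z_x$ vanishes on $L$ and $f$ vanishes off $L$. From (2.6) and component $i$ of (2.4) we conclude that

$$\|(Ge_j)_L\|\le13\kappa a,\qquad |\mu h_i+G_{ij}+G_{ji}|\le34\kappa a+3\tau\|(Ge_i)_L\|. \tag{2.7}$$

In case (a) the first inequality forces $L$ to be empty, and the right side of the second is at most $\gamma$. In case (b), (2.2) gives $\|(Ge_i)_L\|\le13\kappa^2a/\gamma$. That right side is then at most $73\kappa^2a\tau/\gamma\le\gamma$. In both cases $|\mu h_i|\ge\gamma$, and so $|h_i|/\beta\ge\gamma/(3\mu)$. □

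The entries found in this way are true nonzeros of $R$, and not merely positions reserved by a symbolic factorization. We first apply the lemma to an arbitrary graph.

**Theorem 2.2**

Let a graph have maximum degree $\Delta\ge1$, and let $\mu\ge2$. There is a problem living on this graph, with $w=2$, $\kappa=8$, $\sigma=\frac12$ and one control at each node, that has the following property. In every ordering with $\tau(R)\le\tau$, the factor $R$ links all pairs of controls whose distance is at most

$$\frac{\log\big(\sqrt\mu/(50\tau)\big)}{\log(2\Delta)} .$$

If the graph is a complete binary tree, then every ordering with $\tau(R)\le\mu/(9n^6)$ gives at least $n^2/8$ nonzeros, while some ordering gives at most $5n$.

**Proof**

Let $S$ be the adjacency matrix divided by $2\Delta$. Then $G_{ij}\ge4(2\Delta)^{-\operatorname{dist}(i,j)}$. At the stated distances, Lemma 2.1(b) applies with $\gamma=200\tau/\sqrt\mu$, because $200^2\ge73\cdot8^3$.

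In a complete binary tree with $p=n/2$ nodes, all distances are at most $2\log_2p$. Every entry of $G$ is therefore at least $4p^{-6}$. Lemma 2.1(a) applies when $\mu\ge544\tau p^6=8.5\,\tau n^6$, and it yields $p(p+1)/2\ge n^2/8$ nonzeros, counting the diagonal.

For the last assertion, take the controls first and then the states by decreasing depth. A control is coupled to at most four states, which already share a row of $B$. When its turn comes, a state is coupled only to its parent, sibling and grandparent, and these also share a row of $B$. There is no fill-in, and each row of $R$ has at most five nonzeros. □

On a path we can also capture the dependence on $\kappa$.

**Theorem 2.3**

Let $4\le w\le n$, $\kappa\ge8$, $\tau\ge1$ and $\Gamma=\mu/(3w\kappa^2\tau)\ge8$. There is a problem with $n$ unknowns, living on a path with width $w$ and satisfying (1.2) with $\sigma=\frac12$, for which every ordering with $\tau(R)\le\tau$ gives at least

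$$\frac n{1024}\min\{n,\ w\kappa\log\Gamma\}$$

nonzeros in $R$.

**Proof**

Put

$$v=\lfloor w/4\rfloor,\qquad k=\left\lfloor\min\left\{\frac{\kappa\log\Gamma}{16},\ \frac n{4v}\right\}\right\rfloor\ge1 .$$

Let $C$ be the cyclic shift of order $2k$, and let $E$ be the $v\times v$ matrix with all entries $1/v$. Take $S=(1-4/\kappa)\,C\otimes E$ in (2.1). The result is a ring of $2k$ stages with $p_0=2kv$ controls in all. If stages $t$ and $2k+1-t$ are attached to node $t$, the ring lives on a path with width $w$. Every entry of $G$ is at least

$$\frac4v\left(1-\frac4\kappa\right)^{2k}\ \ge\ \frac{16}we^{-16k/\kappa}\ \ge\ \frac{16}{w\Gamma}\ \ge\ \frac{34\kappa^2\tau}\mu ,$$

so Lemma 2.1(a) applies.

Place $\lfloor n/(2p_0)\rfloor\ge n/(4p_0)$ such rings along a path. Any remaining unknowns get nodes of their own, identity rows in $A$, and no constraints. In any ordering, $R$ interleaves the factors of the separate rings, and each of these has at least $p_0^2/2$ nonzeros. The total is at least $np_0/8$. Finally, $v\ge w/8$ gives $p_0\ge\min\{n/4,\ w\kappa\log\Gamma/128\}$. □

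## 3. Analysis of a Random Basis

A *basis* is a set $J$ of $p$ columns for which $B_J$ is nonsingular. Let $F$ be its complement, and put

$$W=B_J^{-1}B_F .$$

We index $W$ by the unknowns, and set $W_{ij}=0$ unless $i\in J$ and $j\in F$.

We want a basis for which $W_{ij}$ decays with distance. The classical estimate for inverses of band matrices [7] gives a decay length proportional to the condition of $B_J$. The standard guarantees for subset selection [1] bound that condition only by a multiple of $n\kappa$, which gives no useful decay. To match Theorem 2.3 we need a decay length proportional to $\kappa$.

We obtain it from *volume sampling*, which draws $J$ with probability

$$\Pr(J)=\det(B_J)^2/\det(BB^T)$$

and can be carried out in polynomial time [8]. The proof borrows two devices from mathematical physics. One is an exponential tilt whose gain is linear and whose cost is quadratic, as in McBryan and Spencer [10]. The other is conjugation by a slowly varying diagonal matrix, as in Combes and Thomas [5].

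We also use a standard perturbation bound. If $X$ and $X'$ have the same shape and full column rank, then the orthogonal projectors onto their ranges satisfy

$$\|P-P'\|\le\|X-X'\|/\sigma_{\min}(X). \tag{3.1}$$

The left side, called the gap, is the sine of the largest principal angle between the ranges.

**Theorem 3.1**

Suppose that $B$ lives on a tree with width $w$, that $\|B\|\le1$, and that $\sigma_p(B)\ge1/\kappa$. If $J$ is drawn by volume sampling, then for all $i\neq j$,

$$\mathbb E\,|W_{ij}|\le2\exp\left(-\frac{\operatorname{dist}(i,j)}{600\,w\kappa}\right).$$

**Proof**

For a function $g$ on the unknowns, let $D(g)=\operatorname{diag}(e^{g_1},\dots,e^{g_n})$ and $g(J)=\sum_{c\in J}g_c$. If $i\in J$ and $j\notin J$, write $J'=J\cup\{j\}\setminus\{i\}$. Cramer's rule gives $\Pr(J)|W_{ij}|=\sqrt{\Pr(J)\Pr(J')}$. The map $J\mapsto J'$ is injective, and $g(J')-g(J)=g_j-g_i$. By the Cauchy–Schwarz inequality,

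$$\mathbb E|W_{ij}|\le e^{-(g_j-g_i)}\left(\mathbb E\,e^{-2g(J)}\ \mathbb E\,e^{2g(J)}\right)^{1/2}.$$

Put $C_\pm=BD(\pm g)$. The Cauchy–Binet formula gives

$$\mathbb E\,e^{\pm2g(J)}=\det(C_\pm C_\pm^T)/\det(BB^T).$$

Since $C_+C_-^T=BB^T$, we arrive at

$$\mathbb E|W_{ij}|\le e^{-(g_j-g_i)}\,\frac{\sqrt{\det(C_+C_+^T)\det(C_-C_-^T)}}{\det(C_+C_-^T)}=\frac{e^{-(g_j-g_i)}}{\prod_t\cos\theta_t}, \tag{3.2}$$

where $\theta_1,\dots,\theta_p$ are the principal angles between the row spaces of $C_+$ and $C_-$.

We choose $g$ so that few of these angles are nonzero and all are small. Let

$$k=\lceil2\kappa\rceil,\qquad s=\lfloor\operatorname{dist}(i,j)/k\rfloor,\qquad\eta=1/(100w).$$

For each node, find the nearest node on the path from $i$ to $j$. Let $h$ be the distance of that node from $i$, truncated at $ks$. Then $h$ changes only across edges of the path, and by at most one across each. Define

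$$g=\eta\lfloor h/k\rfloor,\qquad\bar g=\eta h/k .$$

Unknowns and rows inherit these values from their nodes. Note that $g_j-g_i=\eta s$ and $|g-\bar g|\le\eta$.

The function $g$ jumps across exactly $s$ edges. A row of $B$ that is not attached to an endpoint of one of these edges is merely rescaled in $C_\pm$, and so belongs to both row spaces. The rows of $B$ are independent, so at most $2ws$ angles are nonzero.

To bound their size, write $B=B_0+B_1+B_{-1}$. Here $B_t$ retains the entries for which $h(\text{column})-h(\text{row})=t$. Each $B_t$ is a direct sum of submatrices of $B$, so $\|B_t\|\le1$. After each row is divided by its own value of $e^{\pm\bar g}$, the matrix $BD(\pm\bar g)$ becomes

$$B_0+e^{\pm\eta/k}B_1+e^{\mp\eta/k}B_{-1}.$$

This differs from $B$ in norm by at most $2(e^{\eta/k}-1)\le(e^\eta-1)/\kappa$. By (3.1), its row space is within gap $e^\eta-1$ of that of $B$.

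Multiplication by $D(\pm(g-\bar g))$ moves any subspace by a gap of at most $e^\eta-1$, again by (3.1). Adding the four gaps, we get $\sin\theta_t\le4(e^\eta-1)\le5\eta$, and hence $1/\cos\theta_t\le e^{25\eta^2}$. Now (3.2) gives

$$\mathbb E|W_{ij}|\le\exp(-\eta s+50ws\eta^2)=\exp\big(-s/(200w)\big).$$

The theorem follows because $s\ge\operatorname{dist}(i,j)/(3\kappa)-1$. □

The same use of Cramer's rule shows that $\mathbb E\,W_{ij}^2\le\Pr(j\in J,\ i\notin J)$. Summing, we recover the known bound (see [1])

$$\mathbb E\|W\|_F^2\le p(n-p)\le n^2/4. \tag{3.3}$$

## 4. An Ordering Scheme

Placing all of $J$ before all of $F$ can fill in the whole trailing block of $R$. It is enough to make each unknown in $F$ wait for those members of $J$ on which it appreciably depends.

Given a basis and an ordering, write $W=W_0+W_1$. Here $W_0$ retains the entries $W_{ij}$ for which $i$ precedes $j$. We call the basis and the ordering *compatible* if

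$$\|W\|_F\le n,\qquad\|W_1\|_F\le\mu^{-2}. \tag{4.1}$$

Call the first $p$ rows of $M$ and the unknowns in $J$ *heavy*, and the other rows and unknowns *light*. The next lemma, which is in the spirit of [14], shows that $Q$ hardly mixes the two classes even though they are interleaved.

**Lemma 4.1**

Assume (1.2) and (4.1), number the unknowns in their chosen order, and put $K=2n\kappa/\sigma$. Let $E$ be any matrix of the same shape as $M$. Let $q$ be column $j$ of the orthogonal factor in a QR factorization of the first $j$ columns of $M+E$. Then the part of $q$ in the rows of the class opposite to that of $j$ has norm at most

$$4K(\mu^{-1}+n\|E\|).$$

Moreover, the triangular factor of $M$ satisfies $\tau(R)\le12n\kappa/\sigma^2$.

**Proof**

Regard $W_0$ as an $n\times n$ matrix. Then $Z=I-W_0$ is unit upper triangular. Let $\Sigma$ be diagonal with entries $1/\mu$ on $J$ and $1$ on $F$, so that $\|Z\Sigma\|\le2n$. Grouping the columns by class for display, we have $MZ\Sigma=M_0+M_1$, where

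$$M_0=\begin{pmatrix}B_J&0\\0&A_F-A_JW\end{pmatrix},\qquad M_1=\begin{pmatrix}0&\mu B_JW_1\\A_J/\mu&A_JW_1\end{pmatrix}.$$

By (4.1), $\|M_1\|\le2/\mu$. From $B_J^{-1}=(I\ \ W)B^+$ we get $\|B_J^{-1}\|\le2n\kappa$. The columns of $\binom{-W}{I}$ are null vectors of $B$, so (1.2) gives $\sigma_{\min}(A_F-A_JW)\ge\sigma$. Thus $\sigma_{\min}(M_0)\ge1/K$.

The matrix $(M+E)Z\Sigma$ is within $\theta=2/\mu+2n\|E\|$ of $M_0$. The claimed bound is $2K\theta$, so we may assume $K\theta<1$. Then $(M+E)Z\Sigma$ has full column rank.

Let $P_t$ and $P_t^0$ project onto the spans of the first $t$ columns of $M+E$ and of $M_0$. The triangular matrix $Z\Sigma$ does not change such spans, so (3.1) gives $\|P_t-P_t^0\|\le K\theta$. Now

$$qq^T=P_j-P_{j-1},\qquad q_0q_0^T=P_j^0-P_{j-1}^0,$$

where $q_0$ is supported in the rows of the class of $j$. If $\Pi$ projects onto the other rows, then

$$\|\Pi q\|=\|\Pi(qq^T-q_0q_0^T)q\|\le2K\theta .$$

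It remains to show that $\tau(R)\le6K/\sigma$. For $\mu<4K$ this follows from (1.4), so let $\mu\ge4K$ and take $E=0$.

If $j$ is light, then row $j$ of $R$ is $q^TM$ and has norm at most $4K+1$, while $r_{jj}\ge\sigma$.

If $j$ is heavy, then the row has norm at most $\sqrt2\mu$. The number $r_{jj}/\mu$ is a diagonal entry of $RZ\Sigma$, the triangular factor of $M_0+M_1$. It is therefore at least $1/K-2/\mu\ge1/(2K)$. In both cases the ratio is at most $6K/\sigma$. □

For a problem that lives on a tree, we construct a compatible ordering as follows.

**Algorithm 4.1**

(a) Set $\ell=\lceil600\,w\kappa\log(8n^2\mu^2)\rceil$.

(b) Draw $J$ by volume sampling until

$$\|W\|_F\le n\qquad\text{and}\qquad\sum_{\operatorname{dist}(i,j)>\ell}|W_{ij}|\le\mu^{-2}.$$

(c) Root the tree. The *level* of a heavy unknown is its depth, and the level of a light unknown is its depth minus $\ell$.

(d) Order the unknowns by decreasing level, with heavy before light at equal levels.

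As in [3], the ordering does not depend on the numerical values in $A$.

**Theorem 4.2**

Suppose that the problem satisfies (1.2) and lives on a tree with width $w$. Each draw in Algorithm 4.1 succeeds with probability at least $\frac12$. The resulting factor satisfies

$$\tau(R)\le12n\kappa/\sigma^2$$

and links only unknowns at distance at most $2\ell+2=O(w\kappa\log(n\mu))$. On a path it has $O(nw^2\kappa\log(n\mu))$ nonzeros.

**Proof**

By (3.3) and Markov's inequality, the first test in (b) fails with probability at most $\frac14$. By Theorem 3.1, the sum in the second test has expectation at most $\mu^{-2}/4$. That test therefore also fails with probability at most $\frac14$.

If $i\in J$ and $j\in F$ are within distance $\ell$, then $\operatorname{depth}(i)\ge\operatorname{depth}(j)-\ell$, and so $i$ precedes $j$. Hence (4.1) holds, and Lemma 4.1 bounds $\tau(R)$.

Suppose that $c$ precedes $c'$ and $r_{cc'}\ne0$. We apply the fill path theorem [12] to $M^TM$. It gives a chain $c=c_0,c_1,\dots,c_s=c'$ in which consecutive unknowns share a row of $M$ and all interior members precede $c$.

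Let $D$ be the level of $c$. Then $c_0,\dots,c_{s-1}$ have depth at least $D$, and consecutive members of the chain are within distance 2. It follows that $c_0,\dots,c_{s-1}$ all lie in the subtree of one node $a$ of depth $\max\{D-1,0\}$. It also follows that $c'$ lies in this subtree or at the parent of $a$.

Both $c$ and $c'$ have level at most $D$, hence depth at most $D+\ell$. Both are therefore within distance $\ell+1$ of $a$. On a path, each row of $R$ thus has at most $w(4\ell+5)$ nonzeros. □

**Corollary 4.3**

Let $4\le w\le n$, $\kappa\ge8$, $\mu\ge(n\kappa)^8$ and $48n\kappa\le\tau\le\sqrt\mu$. Consider the problems with $n$ unknowns that live on a path with width $w$ and satisfy (1.2) with $\sigma=\frac12$. There are absolute constants $c_1,c_2>0$ such that

$$c_1\,n\min\{n,w\kappa\log\mu\}\ \le\ \max_{\text{problems}}\ \ \min_{\substack{\text{orderings}\\ \tau(R)\le\tau}}\operatorname{nnz}(R)\ \le\ c_2\,n\min\{n,w^2\kappa\log\mu\}.$$

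**Proof**

The upper bound follows from Theorem 4.2, since $\log(n\mu)\le2\log\mu$. For the lower bound, $\mu^{1/4}\ge n^2\kappa^2\ge3w\kappa^2$. Hence $\Gamma\ge\mu^{1/4}\ge8$ in Theorem 2.3. □

Theorems 2.2 and 4.2 match in a similar way on every tree of bounded degree. Take $w=2$, $\kappa=8$, $\sigma=\frac12$ and $48n\kappa\le\tau\le\mu^{1/4}$. Then there are constants $c$ and $C$ such that $R$ may have to link all nodes within distance $c\log\mu$, and never has to link nodes beyond distance $C\log\mu$.

## 5. Rounding Errors and Implementation Remarks

A moderate pivot ratio is not by itself a guarantee of accuracy. We now show that a compatible ordering does permit a stable computation, provided that each row of $R$ is taken from the proper class. The following rotations are applied to $M$ and to the right-hand side of (1.3). Rows keep their class throughout.

**Algorithm 5.1**

For each unknown $j$ in turn:

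(a) Rotate the unfinished heavy rows that have a nonzero in column $j$ among themselves, until at most one such nonzero survives. Do the same with the unfinished light rows.

(b) Rotate the two surviving rows so as to annihilate the entry in the class opposite to that of $j$. The survivor in the class of $j$ is now finished and becomes row $j$ of $R$.

Then back-substitute.

If the class of $j$ has no nonzero in column $j$, any unfinished row of that class serves as its survivor. One exists because $|J|=p$ and $|F|\le m$. If there is nothing to annihilate, the rotation is omitted.

The computed factor has the sparsity stated in Theorem 4.2. Indeed, by induction, two unknowns can share an unfinished row only if they are joined by a chain whose interior members have been eliminated.

We use the standard model of floating point arithmetic with unit roundoff $u$, and two facts from [9, §19.6 and Ch. 8]:

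* Applying a computed rotation to a pair of rows $Y$ yields $\Omega Y+E$ with $|E|\le O(u)|\Omega||Y|$. Here $\Omega$ is the exact rotation defined by the current entries, and the annihilated entry is set to zero.
* Back substitution is exact for a matrix $\hat R+\Delta R$ with $|\Delta R|\le O(nu)|\hat R|$.

**Theorem 5.1**

Assume (1.2), (4.1) and $\|b\|,\|d\|\le1$. Let $N$ be $n^2$ plus the number of rotations, and suppose that $Nu$ is below a sufficiently small absolute constant. If Algorithm 5.1 runs to completion, then its result solves (1.3) exactly for perturbed data satisfying

$$\|(\Delta B\ \ \Delta d)\|=O(Nu),\qquad\|(\Delta A\ \ \Delta b)\|=O\!\left(Nn^{3/2}\,\frac\kappa\sigma\,(1+nNu\mu^2)\,u\right).$$

The implied constants are absolute. In particular, the bounds are uniform in $\mu$ for $\mu\le u^{-1/2}$.

**Proof**

Let $Y_0$ be $M$ with the right-hand side appended. After $t$ rotations the computed array is

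$$Y_t=\Omega_tY_{t-1}+E_t=Q_t^T(Y_0+\Delta_t),\qquad Q_t=(\Omega_t\cdots\Omega_1)^T,\qquad\Delta_t=\sum_{s\le t}Q_sE_s .$$

Since $Nu$ is small, we have $\|Y_t\|=O(\mu)$, $\|E_t\|=O(u\mu)$ and $\|\Delta_t\|=O(Nu\mu)$. This proves the bound for the heavy rows. We must improve it for the light rows.

Partition $Q_t$ by class. By orthogonality its two off-diagonal blocks have the same Frobenius norm $\Theta_t$, and $\Theta_0=0$. A rotation within a class leaves $\Theta_t$ unchanged.

The rotation in step (b) changes only one column of $Q$ in the class of $j$. It therefore increases $\Theta_t^2$ by at most the squared norm of the opposite-class part of the new column $q$. The first $j$ columns of $Q_t^T(Y_0+\Delta_{t-1})=\Omega_tY_{t-1}$ are triangular up to a row permutation. Hence Lemma 4.1 applies to $q$, with $\|E\|=O(Nu\mu)$. There are at most $n$ such rotations, so

$$\Theta_t=O(\omega/\mu),\qquad\omega=\sqrt n\,K(1+nNu\mu^2).$$

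This has two consequences. First, the light part of $Y_t=Q_t^T(Y_0+\Delta_t)$ has norm

$$O(1+\mu\Theta_t+Nu\mu)=O(\omega).$$

Second, since $\Omega_t=Q_t^TQ_{t-1}$, the sine of a rotation between the classes has modulus at most $\Theta_t+\Theta_{t-1}=O(\omega/\mu)$.

The light part of every $E_t$ is therefore $O(u\omega)$. So is the light part of $Q_tE_t$, because the heavy part of $E_t$ enters it through a block of norm at most $\Theta_t$. Summing over $t$ gives $O(Nu\omega)$.

Back substitution contributes one more error term, with heavy part $O(n^{3/2}u\mu)$ and light part $O(n^{3/2}u\omega)$. It is carried back in the same way. Errors in forming $\mu B$ and $\mu d$ give an initial term of size $O(\sqrt n\,u\mu)$ in the heavy rows alone. Both terms are covered because $N\ge n^2$. □

We end with three remarks.

First, consider Wedin's example in [15, §3], where

$$B=\begin{pmatrix}1&1&1\\1&1&-1\end{pmatrix}.$$

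The basis $J=\{1,3\}$ has $W=(1,0)^T$, so the natural ordering is compatible with it. After normalization, Theorem 5.1 shows that this example needs no column interchange for $\mu\le u^{-1/2}$. It is enough to take the second row of $R$ from a light row. In the examples of §2 the difficulty lies in $R$ itself, and no choice of rows can remove it.

Second, our bounds quantify what the improvement iteration of [15, §4] saves. Its error bound contracts at each step by the factor $\mu_p^2/(\mu_p^2+\mu^2)$, where $\mu_p$ is the largest generalized singular value of $(A,B)$. Since $\mu_p\le\|AB^+\|\le\kappa$, the weight $\mu=\kappa$ halves the bound at each step. By (1.4), every ordering then has pivot ratio at most $\sqrt2\kappa/\sigma$. On the binary tree problem of Theorem 2.2, the iteration can thus use a factor with at most $5n$ nonzeros. A single stable solve with the large weight needs $n^2/8$.

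Finally, the constants in §§3–5 have not been optimized, and we report no experiments. In practice one would take for $\ell$ the smallest value that passes the test in Algorithm 4.1(b). Two questions remain open. One is the factor $w$ between the two sides of Corollary 4.3. The other is whether Theorem 4.2 has an analogue on planar grids, where Theorem 2.2 applies but the proof of Theorem 3.1 does not.
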